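\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\qq}{\boldsymbol{q}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
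\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\VVV}{\mathcal{V}}
\newcommand{\BBB}{\mathcal{B}}
\newcommand{\JJJ}{\mathcal{J}}
\newcommand{\Scx}{\Sigma_{cx}}
\DeclareMathOperator{\Var}{Var}

\title{Minimal convex sums: from Bernoulli marginals\\ to marginals on five consecutive integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the random vectors whose sum is smallest in convex order, in every Fr\'echet class whose marginals are each supported on at most five consecutive integers. In any dimension such vectors exist, and they are exactly the minimizers of the variance of the sum. The number five is sharp: with six consecutive integers, existence can fail in every dimension $d\ge3$. For marginals on $\{0,1,2\}$ we find in closed form the law of the smallest sum and a support condition that identifies all the vectors attaining it. For Bernoulli marginals with arbitrary means we give an explicit map from a unit cube onto the set of all the solutions, which is one to one on the open cube. These results extend the characterization obtained by Mutti and Semeraro for symmetric Bernoulli marginals, and they settle the case of general means that those authors left open.
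\end{abstract}

\section{Introduction}

Let $\FFF_d(F_1,\dots,F_d)$ be the Fr\'echet class of the distributions of random vectors $\XX=(X_1,\dots,X_d)$ with $X_j\sim F_j$. A classical question in risk aggregation asks which elements of the class make the sum $S=X_1+\dots+X_d$ extreme in convex order. The largest sum is always the comonotonic one. A vector with the smallest sum is called a $\Scx$-smallest element (\cite{PW}). It minimizes all the stop-loss premiums of $S$ at once, and for $d=2$ it is the countermonotonic vector. For $d\ge3$ it need not exist (Example 3.1 of \cite{BJW}), and finding it is open in general (see Section 1.5 of \cite{Wang}). Existence is known for jointly mixable marginals and under shape conditions, such as decreasing densities (\cite{WW}, \cite{JHW}).

Existence is also known for Bernoulli marginals. In that case the $\Scx$-smallest elements are the vectors whose sum stays on the integers adjacent to its mean (see \cite{BRVY} and \cite{CMMS}), and the problem is to generate all of them. One non-exchangeable solution for a common mean $p$ is constructed in \cite{FS24}. Our starting point is the paper of Mutti and Semeraro \cite{MS}. For $p=\frac12$, their Theorem 3.1 and Proposition 3.3 generate all the solutions from the null space of a linear system and from palindromic distributions. They point out that the problem remains open for other means, even equal ones. For arbitrary means, the authors of \cite{CMMS} show that the solutions form a polytope and coincide with the $\Sigma$-countermonotonic vectors. More recently, the polynomial representation has been extended to arbitrary means in \cite{FS26}, where it is used to construct extremal points of Bernoulli Fr\'echet classes.

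We remove both the symmetry and the restriction to binary risks. Our main result, Theorem~\ref{thm:five}, concerns arbitrary marginals, each supported on at most five consecutive integers. For such marginals, in every dimension, $\Scx$-smallest elements exist and are exactly the minimizers of $\Var(S)$. They can all be generated from the solutions of one linear program with $O(d^2)$ variables. The statement is false for six consecutive integers, so the theorem determines the largest range of integer marginals for which the problem always has a solution. To our knowledge, this was previously known to hold only for two consecutive integers.

For smaller ranges we obtain descriptions that involve no optimization. For marginals on $\{0,1,2\}$, Theorem~\ref{thm:three} shows that only a parity condition can prevent the sum from staying on two adjacent integers, and it identifies all the $\Scx$-smallest elements in both cases. For Bernoulli marginals with any means, Theorem~\ref{thm:bern} generates all the solutions from parameters that vary freely in $[0,1]$. The number of parameters equals the dimension of the solution set. This solves the problem left open in \cite{MS}, and for $p=\frac12$ it dispenses with the linear system.

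The main theorem rests on a property of the dual problem: on the set where the dual constraints are tight, every function of the sum is a sum of functions of the single coordinates. Its proof uses two known ideas. One is the exchange argument behind $\Sigma$-countermonotonicity (\cite{PW}), and the other is the use of periodic subadditive functions, which comes from Gomory's work on integer programming (\cite{Gomory}).

The paper is organized as follows. Section~\ref{sec:dual} presents the dual representation, with proofs in Appendix~\ref{app:A}. Section~\ref{sec:main} contains the three characterizations, and its longer proofs are in Appendix~\ref{app:B}. Section~\ref{sec:corr} derives consequences for correlations, and Section~\ref{sec:concl} concludes.

\section{Dual representation}\label{sec:dual}

This section collects the technical results on which Theorems~\ref{thm:five} and~\ref{thm:three} depend.

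For $\xx\in\RR^d$ we call $x_\bullet=x_1+\dots+x_d$ the \emph{level} of $\xx$, and we denote by $\ee_j$ the $j$-th unit vector. Let $m\ge1$ be an integer and let $V_1,\dots,V_d\subset\ZZ$ be non-empty finite sets such that
\[
\max V_j-\min V_j\le m,\qquad j=1,\dots,d.
\]
Set $\VVV=V_1\times\dots\times V_d$. We assume that $F_j$ is concentrated on $V_j$ and we abbreviate $\FFF=\FFF_d(F_1,\dots,F_d)$. We identify a distribution with its probability mass function (pmf), and we write $\XX\in\FFF$ if the pmf of $\XX$ belongs to $\FFF$. A function $g\colon\ZZ\to\RR$ is strictly concave if its increments $g(s+1)-g(s)$ are strictly decreasing, and $\psi$ is strictly convex if $-\psi$ is strictly concave.

\begin{definition}\label{def:contact}
Let $g\colon\ZZ\to\RR$ be strictly concave and let $c_j\colon V_j\to\RR$ be such that
\begin{equation}\label{eq:dual}
c(\xx):=\sum_{j=1}^d c_j(x_j)\ge g(x_\bullet),\qquad \xx\in\VVV.
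\end{equation}
If the set $\Gamma=\{\xx\in\VVV: c(\xx)=g(x_\bullet)\}$ is non-empty, we call it a \emph{contact set}. Its \emph{width} $R$ is the difference between the highest and the lowest level of its points.
\end{definition}

The first proposition is the usual duality of linear programming.

\begin{proposition}\label{prop:dual}
For every strictly convex $\psi\colon\ZZ\to\RR$ there is a contact set $\Gamma$ such that $\XX\in\FFF$ minimizes $\E[\psi(S)]$ over $\FFF$ if and only if $\PP(\XX\in\Gamma)=1$.
\end{proposition}

Contact sets are narrow, and the widest ones have a rigid arithmetic structure.

\begin{proposition}\label{prop:width}
Every contact set $\Gamma$ has width $R\le m$. If $R=m$ and $\ba\in\Gamma$ has the lowest level, then each $\xx\in\Gamma$ satisfies $x_j\not\equiv a_j \pmod m$ for at most one index $j$.
\end{proposition}

The next proposition is the central step of the paper.

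\begin{proposition}\label{prop:key}
Let $m\le4$ and let $\Gamma$ be a contact set. For every $\gamma\colon\ZZ\to\RR$ there are functions $\phi_j\colon V_j\to\RR$ such that
\begin{equation}\label{eq:additive}
\gamma(x_\bullet)=\sum_{j=1}^d\phi_j(x_j),\qquad\xx\in\Gamma .
\end{equation}
In particular, all the vectors $\XX\in\FFF$ with $\PP(\XX\in\Gamma)=1$ have the same law of the sum.
\end{proposition}

\section{Minimal convex sums and extremal negative dependence}\label{sec:main}

For bounded random variables we write $Y\le_{cx}Y'$ if $\E[\varphi(Y)]\le\E[\varphi(Y')]$ for every convex $\varphi\colon\RR\to\RR$. We use the following notions, see \cite{PW}.

\begin{definition}
A vector $\XX\in\FFF$ is a \emph{$\Scx$-smallest element} of $\FFF$ if $\sum_jX_j\le_{cx}\sum_jX_j'$ for every $\XX'\in\FFF$. It is a \emph{joint mix} if $S$ is almost surely constant. It is \emph{$\Sigma$-countermonotonic} if $\sum_{j\in J}X_j$ and $\sum_{j\notin J}X_j$ are countermonotonic for every $J\subseteq\{1,\dots,d\}$.
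\end{definition}

The mean $\mu=\E[S]$ is the same throughout $\FFF$. We start from the widest family of marginals, and then we make the description more explicit as the range decreases.

\subsection{Marginals on five consecutive integers}

\begin{theorem}\label{thm:five}
Suppose that each $F_j$ is supported on at most five consecutive integers. Then $\FFF$ has $\Scx$-smallest elements, and for $\XX\in\FFF$ the following are equivalent:
\begin{enumerate}
\item $\XX$ is a $\Scx$-smallest element of $\FFF$;
\item $\XX$ minimizes $\Var(S)$ over $\FFF$;
\item $\XX$ minimizes $\E[\psi(S)]$ over $\FFF$ for some strictly convex $\psi\colon\ZZ\to\RR$.
\end{enumerate}
On the other hand, for every $d\ge3$ there are marginals on $\{0,1,\dots,5\}$ whose Fr\'echet class has no $\Scx$-smallest element.
\end{theorem}

\begin{proof}
The set $K$ of the laws of $S$, for $\XX\in\FFF$, is a linear image of the polytope $\FFF$, so it is a polytope. Let $\psi$ be strictly convex. By Propositions~\ref{prop:dual} and~\ref{prop:key}, the linear functional $\nu\mapsto\sum_s\psi(s)\nu(s)$ has a unique minimizer $\nu_\psi$ in $K$. Being unique, $\nu_\psi$ is a vertex.

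Let $\psi_0$ and $\psi_1$ be strictly convex. Then so is $\psi_t=(1-t)\psi_0+t\psi_1$, for $t\in[0,1]$. For each vertex $\nu$ of $K$, the set of the $t$ for which $\nu$ is a minimizer for $\psi_t$ is closed. These finitely many sets cover $[0,1]$, and they are disjoint by uniqueness. Since $[0,1]$ is connected, only one of them is non-empty. Hence $\nu_\psi$ is one law $\nu^*$ that does not depend on $\psi$.

If $\varphi$ is convex, then $\nu^*$ is the minimizer for $\varphi(s)+\varepsilon s^2$ for every $\varepsilon>0$. Letting $\varepsilon\to0$, it is a minimizer for $\varphi$. Thus every $\XX\in\FFF$ with $S\sim\nu^*$ is $\Scx$-smallest. This proves existence and the implication $3\Rightarrow1$. The implications $1\Rightarrow2\Rightarrow3$ follow by taking $\psi(s)=s^2$. The last statement is proved in Example~\ref{ex:six}.
\end{proof}

\begin{example}\label{ex:six}
Let $F_1$, $F_2$ and $F_3$ be uniform on $\{0,3\}$, $\{0,3,4,5\}$ and $\{0,1,2,5\}$, respectively. The uniform distribution on the rows of either of the matrices
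\[
\begin{pmatrix}0&0&5\\3&3&1\\3&4&0\\0&5&2\end{pmatrix},
\qquad
\begin{pmatrix}3&0&5\\3&3&0\\0&4&2\\0&5&1\end{pmatrix}
\]
belongs to $\FFF_3(F_1,F_2,F_3)$. The row sums are $5,7,7,7$ and $8,6,6,6$. A $\Scx$-smallest element would therefore have $\E[(S-7)^+]=\E[(6-S)^+]=0$, that is, $S\in\{6,7\}$ almost surely. However, on the event $\{X_2=0\}$ we have $S=X_1+X_3\in\{0,1,2,3,4,5,8\}$. Hence there is no $\Scx$-smallest element. For $d>3$, add marginals concentrated at $0$.

The failure does not depend on degenerate marginals or on gaps in the supports. Replace each $F_j$ by $(1-\varepsilon)F_j+\varepsilon G$, with $G$ uniform on $\{0,\dots,5\}$. Every pmf $f$ of the original class is the limit of the pmfs $(1-\varepsilon)f+\varepsilon G^{\otimes d}$ of the new classes. If these classes had $\Scx$-smallest elements along a sequence $\varepsilon\to0$, a limit point of them would be $\Scx$-smallest in the original class. So they have none for all small $\varepsilon>0$.
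\end{example}

Theorem~\ref{thm:five} gives a way to generate all the solutions. After a translation, let the marginals be supported in $\{0,\dots,4\}$. We track the partial sums, as in the compact linear programs of \cite{PARN}. Consider variables $\pi_j(s,v)\ge0$, for $1\le j\le d$, $0\le s\le4(j-1)$ and $0\le v\le4$, and set $\pi_j(s,v)=0$ for other values of $s$. We minimize $\sum_{s,v}(s+v)^2\pi_d(s,v)$ subject to
\begin{equation}\label{eq:LP}
\sum_s\pi_j(s,v)=\PP(X_j=v)\quad(j\le d),\qquad
\sum_v\pi_{j+1}(s,v)=\sum_v\pi_j(s-v,v)\quad(j<d).
\end{equation}
This linear program has $5d(2d-1)$ variables.

\begin{corollary}\label{cor:LP}
For marginals on $\{0,\dots,4\}$, the $\Scx$-smallest pmfs are exactly the pmfs $f_d$ obtained as follows.
\begin{enumerate}
\item Choose an optimal solution $\pi$ of the linear program and set $f_1(v)=\pi_1(0,v)$.
\item For $j=2,\dots,d$ and for each $s$, choose a non-negative table $f_j(\xx,v)$ with row sums $f_{j-1}(\xx)$ and column sums $\pi_j(s,v)$. Its rows are indexed by the $\xx\in\{0,\dots,4\}^{j-1}$ of level $s$, and its columns by $v$.
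\end{enumerate}
The tables in the second step exist whatever the earlier choices are.
\end{corollary}

\subsection{Marginals on three consecutive integers}

Let the marginals be supported in $\{0,1,2\}$ and set $b_j=\PP(X_j=1)$. For $T\subseteq\{1,\dots,d\}$ define
\[
\eta_T(\xx)=\#\{j\in T:x_j\ne1\}+\#\{j\notin T:x_j=1\},\qquad
\delta_T=\sum_{j\in T}(1-b_j)+\sum_{j\notin T}b_j .
\]
Thus $\eta_T(\xx)$ counts the coordinates at which $\xx$ departs from being odd on $T$ and even elsewhere, and $\E[\eta_T(\XX)]=\delta_T$ for every $\XX\in\FFF$.

\begin{definition}
A \emph{parity obstruction} is a pair $(k,T)$, with $k\in\ZZ$ and $k-|T|$ odd, such that
\[
|\mu-k|+\delta_T<1 .
\]
\end{definition}

\begin{theorem}\label{thm:three}
Marginals on $\{0,1,2\}$ have at most one parity obstruction.
\begin{enumerate}
\item If there is none, then $\XX\in\FFF$ is $\Scx$-smallest if and only if $S\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ almost surely.
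\item If $(k,T)$ is a parity obstruction, then $\XX\in\FFF$ is $\Scx$-smallest if and only if
\begin{equation}\label{eq:support}
|S-k|+\eta_T(\XX)=1\quad\text{almost surely}.
\end{equation}
In this case the smallest sum has the law
\begin{equation}\label{eq:law}
\PP(S=k)=\delta_T,\qquad \PP(S=k\pm1)=\frac{1-\delta_T\pm(\mu-k)}2 .
\end{equation}
\end{enumerate}
\end{theorem}

In both cases the vectors described exist, by Theorem~\ref{thm:five}.

\begin{remark}
In particular, marginals on $\{0,1,2\}$ admit a joint mix if and only if $\mu\in\ZZ$ and $\delta_T\ge1$ whenever $\mu-|T|$ is odd. These are Jeroslow's inequalities for the parity polytope (\cite{Jeroslow}). This special case can also be derived from the polyhedral theory of bidirected flows in \cite{EJ}, which we do not use.
\end{remark}

For Bernoulli vectors, being $\Scx$-smallest is equivalent to being $\Sigma$-countermonotonic (Theorem 4.1 of \cite{CMMS}). The next example shows that this criterion does not survive a third value, so it cannot be added to the list in Theorem~\ref{thm:five}.

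\begin{example}
Let $\XX$ be uniform on $(0,0,2)$, $(1,1,1)$ and $(0,2,2)$. Any two of these points either have adjacent levels or differ in one coordinate only, so $\XX$ is $\Sigma$-countermonotonic. It is not $\Scx$-smallest, because the uniform distribution on $(0,2,1)$, $(0,1,2)$ and $(1,0,2)$ is a joint mix with the same marginals.
\end{example}

\subsection{Bernoulli distributions with arbitrary means}

Let $d\ge2$ and let $\BBB_d(\pp)$ be the Fr\'echet class with Bernoulli marginals of means $\pp\in(0,1)^d$, so that $\mu=p_\bullet$. Its $\Scx$-smallest elements are its pmfs with support in
\[
\mathcal X^*=\big\{\xx\in\{0,1\}^d: x_\bullet\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}\big\}.
\]
This known fact also follows from Theorem~\ref{thm:five} and Propositions~\ref{prop:dual} and~\ref{prop:width} with $m=1$. We now construct all these pmfs.

Set $k=\lceil\mu\rceil$. If $\mu$ is an integer, set $n=d$ and $\qq=\pp$. Otherwise set $n=d+1$ and $\qq=(\pp,k-\mu)$, and append to $\XX$ the component $k-S$, which plays the role of the phantom unit of \cite{GQTM}. In both cases $\qq\in(0,1)^n$ and $1\le k\le n-1$. This identifies $\mathcal X^*$ with
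\[
\mathcal X_{n,k}=\{\xx\in\{0,1\}^n:x_\bullet=k\},
\]
and the $\Scx$-smallest pmfs with the pmfs on $\mathcal X_{n,k}$ that have mean $\qq$.

It is convenient to allow any total mass. A \emph{state} is a quadruple $(n,k,w,\qq)$ with $1\le k\le n-1$, $w\ge0$, $\qq\in[0,w]^n$ and $q_\bullet=kw$. Algorithm 1, in Table~\ref{tab:alg}, associates to a state and to a list of parameters a function on $\mathcal X_{n,k}$. It combines the splitting of inclusion probabilities used in survey sampling (\cite{DT}) with the practice of filling a table entry by entry between exact bounds (see \cite{CDHL}).

\begin{table}[htb]
\centering
\begin{tabular}{p{0.93\textwidth}}
\toprule
\textbf{Algorithm 1}\\
\midrule
\textbf{Input}: A state $(n,k,w,\qq)$ and a list of parameters in $[0,1]$.\\
\midrule
If $k=1$, return $f(\ee_j)=q_j$, $j=1,\dots,n$.\\
If $k=n-1$, return $f(\boldsymbol 1-\ee_j)=w-q_j$, $j=1,\dots,n$.\\
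Otherwise, set $\ell_j=(q_1+q_j-w)^+$ and $u_j=\min(q_1,q_j)$ for $j=2,\dots,n$, and $z_2=(k-1)q_1$.\\
For $j=2,\dots,n-1$, take the next unused parameter $t$ and set\\[3pt]
\qquad $L_j=\max\big(\ell_j,\ z_j-\sum_{i>j}u_i\big)$,\qquad $U_j=\min\big(u_j,\ z_j-\sum_{i>j}\ell_i\big)$,\\[3pt]
\qquad $r_j=(1-t)L_j+tU_j$,\qquad $z_{j+1}=z_j-r_j$.\\[3pt]
Set $r_n=z_n$, $\rr=(r_2,\dots,r_n)$ and $\qq'=(q_2,\dots,q_n)$.\\
With the unused parameters, apply the algorithm first to $(n-1,k-1,q_1,\rr)$, getting $f^1$, and then to $(n-1,k,w-q_1,\qq'-\rr)$, getting $f^0$.\\
Return $f(1,\xx)=f^1(\xx)$ and $f(0,\xx)=f^0(\xx)$.\\
\midrule
\textbf{Output}: A function $f\ge0$ on $\mathcal X_{n,k}$ with $\sum_{\xx}f(\xx)=w$ and $\sum_{\xx}f(\xx)\xx=\qq$.\\
\bottomrule
\end{tabular}
\caption{\emph{Construction of the $\Scx$-smallest Bernoulli pmfs.}}
\label{tab:alg}
\end{table}

\begin{theorem}\label{thm:bern}
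Let $\pp\in(0,1)^d$, let $n$, $k$ and $\qq$ be as above, and set $D=\binom nk-n$. Algorithm 1, started from $(n,k,1,\qq)$, uses exactly $D$ parameters. Its output $\Phi_{\pp}(\bt)$, read as a function on $\mathcal X^*$, has the following properties.
\begin{enumerate}
\item $\Phi_{\pp}$ maps $[0,1]^D$ continuously onto the set of all the $\Scx$-smallest pmfs of $\BBB_d(\pp)$. This set is a polytope of dimension $D$.
\item $\Phi_{\pp}$ is a bijection from $(0,1)^D$ onto the set of the $\Scx$-smallest pmfs that are positive on the whole of $\mathcal X^*$.
\item If $\bt\in\{0,1\}^D$, then $\Phi_{\pp}(\bt)$ is an extremal point of $\BBB_d(\pp)$.
\end{enumerate}
\end{theorem}

When $D=0$, each of the three parameter sets is a single point. To draw one observation from $\Phi_{\pp}(\bt)$ it is enough to follow one branch of the recursion, choosing the first call with probability $q_1/w$. This takes $O(d^2)$ arithmetic operations.

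\begin{example}\label{ex:bern}
Let $d=3$ and $p_1=p_2=p_3=\frac25$. Then $n=4$, $k=2$, $\qq=(\frac25,\frac25,\frac25,\frac45)$ and $D=2$. Algorithm 1 gives $r_2=t_1/5$, $r_3=(1-t_1)t_2/5$ and
\begin{align*}
f(1,1,0)&=r_2, & f(1,0,1)&=r_3, & f(0,1,1)&=\tfrac15-r_2-r_3,\\
f(0,0,1)&=\tfrac15+r_2, & f(0,1,0)&=\tfrac15+r_3, & f(1,0,0)&=\tfrac25-r_2-r_3 .
\end{align*}
These are all the $\Scx$-smallest pmfs of the class. The choice $t_1=1$ gives the pmf used in Example 9 of \cite{MS} to show that the type-0 decomposition of that paper breaks down for $p\ne\frac12$.
\end{example}

For symmetric marginals and $d\in\{5,6\}$ we get $D=14$. This agrees with the description in \cite{MS}, which uses a five-dimensional space of polynomials and ten two-point pmfs, subject to one normalization.

\section{Minimal pairwise dependence measures}\label{sec:corr}

Let $d\ge2$ and let $\bar\rho_P(\XX)$ be the average of the Pearson correlations of the $\binom d2$ pairs of components. In \cite{MS}, minimality of $\bar\rho_P$ is derived as a consequence of minimality in convex order. For the marginals considered here the converse holds too.

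\begin{corollary}
Suppose that each $F_j$ is supported on at most five consecutive integers and that all the marginals have the same variance $\sigma^2>0$. Then $\XX\in\FFF$ is $\Scx$-smallest if and only if it minimizes $\bar\rho_P$ over $\FFF$. For marginals on $\{0,1,2\}$ the minimum is
\[
\frac1{d-1}\Big(\frac{v^*}{d\sigma^2}-1\Big),\qquad
v^*=\begin{cases}
(\mu-\lfloor\mu\rfloor)(\lceil\mu\rceil-\mu),&\text{if there is no parity obstruction},\\
1-\delta_T-(\mu-k)^2,&\text{if $(k,T)$ is a parity obstruction}.
\end{cases}
\]
\end{corollary}

\begin{proof}
We have $\Var(S)=d\sigma^2\big(1+(d-1)\bar\rho_P(\XX)\big)$. The first statement follows from Theorem~\ref{thm:five}. By Theorem~\ref{thm:three}, $v^*$ is the variance of the smallest sum.
\end{proof}

For symmetric Bernoulli marginals we recover the values $-1/(d-1)$ for even $d$ and $-1/d$ for odd $d$, given in \cite{MS}. Individual correlations are in general not constant on the solution set, and Theorem~\ref{thm:bern} gives their exact range.

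\begin{corollary}
In the setting of Theorem~\ref{thm:bern}, let $2\le k\le n-2$. The values of $\E[X_1X_2]$ on the $\Scx$-smallest elements of $\BBB_d(\pp)$ form exactly the interval $[L_2,U_2]$ computed in the first step of Algorithm 1.
\end{corollary}

\begin{proof}
Under $\Phi_{\pp}(\bt)$ we have $\E[X_1X_2]=r_2=(1-t_1)L_2+t_1U_2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For marginals on at most five consecutive integers, minimizing the variance of the sum minimizes the expectation of every convex function of it. With six consecutive integers a common minimizer may not exist. For two values we have a free parametrization of all the solutions, and for three values an explicit support condition and an explicit law of the sum. For four and five values our description goes through the linear program~\eqref{eq:LP}, and we have not found a closed formula for the smallest sum.

\appendix

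\section{Proofs of Section~\ref{sec:dual}}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Set $g=-\psi$. Maximizing $\E[g(S)]$ over $\FFF$ is a feasible and bounded linear program. Its dual is to minimize $\sum_j\E[c_j(X_j)]$ subject to~\eqref{eq:dual}. Fix an optimal dual solution and let $\Gamma$ be its set of equality. By strong duality, for $\XX\in\FFF$ the difference between the optimal value and $\E[g(S)]$ equals $\E[c(\XX)-g(S)]$. This vanishes if and only if $\XX\in\Gamma$ almost surely. In particular, $\Gamma$ is non-empty.
\end{proof}

In the rest of this appendix $\Gamma$ is a contact set of width $R\ge1$, since both remaining propositions are trivial for $R=0$. We use strict concavity in the form
\begin{equation}\label{eq:concave}
g(s_0)+g(s_1)<g(s)+g(s')\qquad\text{if } s,s'\in(s_0,s_1)\text{ and } s+s'=s_0+s_1 .
\end{equation}
Translate the coordinates so that a given point of $\Gamma$ of lowest level becomes $\boldsymbol 0$, and subtract constants so that $c_j(0)=g(0)=0$. Then $0\in V_j\subseteq[-m,m]$, and the levels of $\Gamma$ lie in $[0,R]$. We may also add one linear function $v\mapsto\lambda v$ to $g$ and to all the $c_j$, which changes neither~\eqref{eq:dual} nor $\Gamma$. We call this operation \emph{tilting}.

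We call vectors \emph{disjoint} if no coordinate is non-zero in two of them. The function $c$ is additive on disjoint vectors, and $\VVV$ is closed under replacing coordinates by zero. Finally, we fix $\yy\in\Gamma$ of level $R$ with as few non-zero entries as possible.

\begin{lemma}\label{lem:y}
We have $R\le m$. Up to a permutation of the coordinates, $\yy=m\ee_1$ if $R=m$, and $\yy\in\{3\ee_1,\,4\ee_1-\ee_2\}$ if $R=3$ and $m=4$.
\end{lemma}

\begin{proof}
For a set $J$ of indices, let $\yy_J$ be obtained from $\yy$ by setting to zero the entries outside $J$, and let $s$ be its level. Then
\[
g(s)+g(R-s)\le c(\yy_J)+c(\yy-\yy_J)=c(\yy)=g(0)+g(R).
\]
By~\eqref{eq:concave}, $s\notin(0,R)$. If $s=R$, the inequality is an equality, so $\yy_J\in\Gamma$, and $\yy_J=\yy$ by the choice of $\yy$. Thus no set of entries of $\yy$ has its sum in $(0,R)$, and a set of entries with sum $R$ contains all the non-zero entries.

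The vector $\yy$ has a positive entry, and every positive entry lies in $[R,m]$. Hence $R\le m$. If some entry equals $R$, which is necessarily the case when $R=m$, it is the only non-zero entry. Now let $R=3$ and $m=4$, and suppose that no entry equals $3$. Then there is an entry $4$ and a negative entry $v$. The values $v=-2,-3$ give a sum in $(0,3)$. If $v=-4$, the entries other than these two have sum $3$, which is also excluded. So $v=-1$, and the entries $4$ and $-1$ are the only non-zero ones.
\end{proof}

\begin{lemma}\label{lem:periodic}
Suppose that $\yy=R\ee_1$. Tilt so that $g(R)=0$, and let $\tilde g$ be the $R$-periodic function equal to $g$ on $\{0,\dots,R\}$. Call $\uu\in\VVV$ \emph{admissible} if $0\le u_\bullet\le R$, or if $-R\le u_\bullet<0$ and $u_1=0$. Then:
\begin{enumerate}
\item $c(\uu)\ge\tilde g(u_\bullet)$ for every admissible $\uu$. We call $\uu$ \emph{tight} if equality holds.
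\item If $\xx\in\Gamma$ is a sum of disjoint admissible vectors, then all of them are tight, and at most one of them has a level that is not a multiple of $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $c_1(R)=g(R)=0$. Point 1 is~\eqref{eq:dual} at $\uu$ if $u_\bullet\ge0$, and at $\uu+R\ee_1$ otherwise.

Let $s,s'\in\{1,\dots,R-1\}$. Apply~\eqref{eq:concave} with $(s_0,s_1)=(0,s+s')$ if $s+s'\le R$, and with $(s_0,s_1)=(s+s'-R,R)$ otherwise. In both cases $\tilde g(s+s')<\tilde g(s)+\tilde g(s')$. Hence $\tilde g$ is subadditive on $\ZZ$, strictly so when neither argument is a multiple of $R$. If $\xx=\sum_l\uu^l$ is as in Point 2, then
\[
\tilde g(x_\bullet)=c(\xx)=\sum_lc(\uu^l)\ge\sum_l\tilde g(u^l_\bullet)\ge\tilde g(x_\bullet).
\]
Both inequalities are equalities, which proves Point 2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
The bound $R\le m$ is in Lemma~\ref{lem:y}. Let $R=m$ and take $\ba$ as the origin. Then $\yy=m\ee_1$, so $V_1\subseteq[0,m]$. Therefore every vector $v\ee_j$ with $v\in V_j$ is admissible. Apply Lemma~\ref{lem:periodic} to $\xx=\sum_jx_j\ee_j$.
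\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The last statement follows from~\eqref{eq:additive} by taking expectations, with $\gamma$ the indicator function of a point. To prove~\eqref{eq:additive} we may take $m=4$. Let $\mathcal A$ be the vector space of the functions $\gamma$ on $\{0,\dots,R\}$ that admit a representation~\eqref{eq:additive}. It contains the constants, the identity and $g$. If $R\le2$, these span all the functions on $\{0,\dots,R\}$, because $g$ is strictly concave. By Lemma~\ref{lem:y}, three cases remain.

Every function on $\{0,\dots,R\}$ is the sum of an affine function and of a function vanishing at $0$ and $R$. So in Cases 1 and 2 it is enough to consider an $R$-periodic $\gamma\colon\ZZ\to\RR$ with $\gamma(0)=0$.

\medskip\noindent
\emph{Case 1: $R=4$.} By Proposition~\ref{prop:width}, each $\xx\in\Gamma$ has at most one entry that is not a multiple of $4$. Hence $\gamma(x_\bullet)=\sum_j\gamma(x_j)$ on $\Gamma$.

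\medskip\noindent
\emph{Case 2: $R=3$ and $\yy=3\ee_1$.} Since $0,3\in V_1$, either $V_1\subseteq[0,4]$ or $V_1\subseteq[-1,3]$. The reflection $\xx\mapsto\yy-\xx$, with $g(s)$ replaced by $g(3-s)$, transforms $\Gamma$ into a contact set of width $3$ that contains $\boldsymbol 0$ and $\yy$, and it exchanges these two possibilities. The conclusion of the proposition is invariant under this reflection, so we assume that $V_1\subseteq[0,4]$. We use the normalization and the terminology of Lemma~\ref{lem:periodic}.

A \emph{block} is a vector of $\VVV$ of one of the following forms, with $i\ne j$:
\begin{enumerate}
\item[(a)] $v\ee_j$, with $1\le|v|\le3$;
\item[(b)] $4\ee_i+v\ee_j$, with $-4\le v\le-1$;
\item[(c)] $-4\ee_i+v\ee_j$, with $1\le v\le3$ and $j\ne1$.
\end{enumerate}
All blocks are admissible, because $V_1$ contains no negative number.

We claim that every $\xx\in\Gamma$ is a sum of disjoint blocks. Pair entries $4$ with entries $-4$ as long as possible, and consider the remaining entries, whose sum is $x_\bullet\in[0,3]$. Suppose that $h\ge1$ entries $4$ remain. Then at least $h$ negative entries remain, since otherwise $x_\bullet\ge4h-3(h-1)\ge4$. We can therefore form $h$ more blocks of type (b). Suppose instead that $h\ge1$ entries $-4$ remain. Then at least $h+1$ positive entries remain, since otherwise $x_\bullet\le-4h+3h<0$. At least $h$ of them are outside the first coordinate, so we can form $h$ blocks of type (c). The other non-zero entries are blocks of type (a). This proves the claim.

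By Lemma~\ref{lem:periodic}, the blocks $\uu^l$ of $\xx$ are tight and $\gamma(x_\bullet)=\sum_l\gamma(u^l_\bullet)$. It is thus enough to find functions $\phi_j$, with $\phi_j(0)=0$, such that
\begin{equation}\label{eq:block}
\sum_j\phi_j(u_j)=\gamma(u_\bullet)\qquad\text{for every tight block }\uu .
\end{equation}
Let
\[
\alpha=\min\{c_i(4):4\in V_i\},\qquad \beta=\min\{c_i(-4):-4\in V_i\},
\]
where the minimum of an empty set is taken to be $0$. If $4\in V_i$ then $V_i\subseteq[0,4]$, and if $-4\in V_i$ then $V_i\subseteq[-4,0]$. Hence a coordinate that allows the value $4$ cannot be occupied by the negative entry of a block, and one that allows $-4$ cannot be occupied by the positive entry. Moving an entry $\pm4$ of a block to any coordinate that allows it therefore produces a block of the same level. By Point 1 of Lemma~\ref{lem:periodic}, it follows that in a tight block an entry $4$ has cost $c_i(4)=\alpha$, and an entry $-4$ has cost $c_i(-4)=\beta$.

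The three increments $\tilde g(s+1)-\tilde g(s)$, $s=0,1,2$, are distinct. Since $\tilde g$ and $\gamma$ are $3$-periodic, there is a function $\theta\colon\RR\to\RR$ such that
\[
\theta\big(\tilde g(s+1)-\tilde g(s)\big)=\gamma(s+1)-\gamma(s),\qquad s\in\ZZ.
\]
For the values that belong to $V_j$, set $\phi_j(4)=\theta(\alpha)$, $\phi_j(-4)=-\theta(-\beta)$ and, for $1\le|v|\le3$,
\[
\phi_j(v)=\begin{cases}
\gamma(v),&\text{if $v\ee_j$ is tight},\\
\gamma(v+4)-\theta(\alpha),&\text{if $v\ee_j$ is not tight and }v<0,\\
\gamma(v-4)+\theta(-\beta),&\text{if $v\ee_j$ is not tight and }v>0.
\end{cases}
\]
Then~\eqref{eq:block} holds by definition for tight blocks of type (a). It also holds by definition for blocks of type (b) or (c) in which $|v|\le3$ and $v\ee_j$ is not tight. Three kinds of tight blocks remain.
\begin{itemize}
\item The block is $4\ee_i-4\ee_j$. Then $\alpha+\beta=\tilde g(0)=0$, so $\phi_i(4)+\phi_j(-4)=0=\gamma(0)$.
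\item The block is $4\ee_i+v\ee_j$, with $-3\le v\le-1$ and $v\ee_j$ tight. Then $\alpha=\tilde g(v+4)-\tilde g(v)=\tilde g(v+1)-\tilde g(v)$. Hence $\phi_i(4)+\phi_j(v)=\gamma(v+1)=\gamma(v+4)$.
\item The block is $-4\ee_i+v\ee_j$, with $1\le v\le3$ and $v\ee_j$ tight. Then $-\beta=\tilde g(v)-\tilde g(v-4)=\tilde g(v)-\tilde g(v-1)$. Hence $\phi_i(-4)+\phi_j(v)=\gamma(v-1)=\gamma(v-4)$.
\end{itemize}
This proves~\eqref{eq:block}.

\medskip\noindent
\emph{Case 3: $R=3$ and $\yy=4\ee_1-\ee_2$.} Here $V_1\subseteq[0,4]$ and $V_2\subseteq[-4,3]$. Tilt so that $c_1(4)=0$, and let $\hat g$ be the $4$-periodic function equal to $g$ on $\{0,1,2,3\}$. Then $c_2(-1)=g(3)=\hat g(-1)$. Applying~\eqref{eq:dual} at $\uu$ or at $\uu+4\ee_1$, we get for $\uu\in\VVV$
\begin{equation}\label{eq:adm4}
c(\uu)\ge\hat g(u_\bullet)\qquad\text{if }0\le u_\bullet\le3,\text{ or if }-4\le u_\bullet<0\text{ and }u_1=0 .
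\end{equation}
In particular, $c_2(v)\ge\hat g(v)$ for every $v\in V_2$.

Set $\Delta_v(s)=\hat g(s+v)-\hat g(s)$, and let $j\ne2$ and $v\in V_j$. If $v\ne4$, then~\eqref{eq:adm4} at $v\ee_j$ gives $c_j(v)\ge\Delta_v(0)$. If $v\ne-4$, then~\eqref{eq:adm4} at $v\ee_j-\ee_2$ gives $c_j(v)\ge\Delta_v(-1)=\Delta_v(3)$. Since $\Delta_{\pm4}$ vanishes identically, in all cases
\[
c_j(v)\ge\max\{\Delta_v(0),\Delta_v(3)\}.
\]

Let $M(v)$ be the set of the residues $s$ modulo $4$ that maximize $\Delta_v(s)$. It depends only on $v$ modulo $4$. Take $v\in\{1,2,3\}$ and $s\in\{1,2\}$. If $s+v\le3$, then~\eqref{eq:concave} gives $g(0)+g(s+v)<g(s)+g(v)$, that is, $\Delta_v(s)<\Delta_v(0)$. If $s+v\ge4$, it gives $g(s+v-4)+g(3)<g(s)+g(v-1)$, that is, $\Delta_v(s)<\Delta_v(3)$. Hence $M(v)\subseteq\{0,3\}$ for $v\not\equiv0\pmod4$, and $c_j(v)\ge\max_s\Delta_v(s)$ for all $j\ne2$ and $v\in V_j$.

For $\xx\in\Gamma$ and $j\ne2$, let $s_j=x_2+\sum_{i<j,\,i\ne2}x_i$. Telescoping gives
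\[
c_2(x_2)+\sum_{j\ne2}c_j(x_j)=\hat g(x_\bullet)=\hat g(x_2)+\sum_{j\ne2}\Delta_{x_j}(s_j).
\]
Each term on the left is at least the corresponding term on the right, so they are equal term by term. Therefore the residue of $s_j$ belongs to $M(x_j)$ for every $j\ne2$.

Let $\mathcal L$ be the space of the $4$-periodic functions $\gamma$ such that, for every $v$, the difference $\gamma(s+v)-\gamma(s)$ takes a single value $h_\gamma(v)$ as $s$ ranges over $M(v)$. For $\gamma\in\mathcal L$ and $\xx\in\Gamma$, the same telescoping gives
\[
\gamma(x_\bullet)=\gamma(x_2)+\sum_{j\ne2}h_\gamma(x_j).
\]
Identifying $4$-periodic functions with functions on $\{0,1,2,3\}$, we conclude that $\mathcal L\subseteq\mathcal A$.

The definition of $\mathcal L$ imposes a condition only for those $v\in\{1,2,3\}$ with $M(v)=\{0,3\}$. Such a $v$ satisfies $g(v)-g(v-1)=-g(3)$, so by strict concavity there is at most one. If there is none, $\mathcal L$ contains every function on $\{0,1,2,3\}$. If there is one, $\mathcal L$ is the hyperplane
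\[
\gamma(v)-\gamma(0)=\gamma(v-1)-\gamma(3).
\]
The identity is not in this hyperplane, because $v\ne v-4$, but it is in $\mathcal A$. In both cases $\mathcal A$ contains every function on $\{0,1,2,3\}$.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}\label{app:B}

\begin{proof}[Proof of Corollary~\ref{cor:LP}]
For $\XX\in\FFF$, the numbers $\pi_j(s,v)=\PP(X_1+\dots+X_{j-1}=s,\,X_j=v)$ satisfy~\eqref{eq:LP}, and the objective equals $\E[S^2]$. The pmfs $f_j$ of $(X_1,\dots,X_j)$ form tables with the stated row and column sums.

Conversely, let $\pi$ be feasible and suppose that $f_{j-1}$ has been constructed. Its total mass at level $s$ is $\sum_v\pi_{j-1}(s-v,v)=\sum_v\pi_j(s,v)$. So the prescribed row and column sums have the same total, and a table exists. The resulting $f_d$ belongs to $\FFF$ and induces $\pi$. Hence the optimal solutions $\pi$ produce exactly the minimizers of $\E[S^2]$, and Theorem~\ref{thm:five} applies.
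\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
If $(k,T)$ and $(k',T')$ are parity obstructions, then $|k-k'|+|T\triangle T'|$ is even, and
\[
|k-k'|+|T\triangle T'|\le|\mu-k|+|\mu-k'|+\delta_T+\delta_{T'}<2 .
\]
So the two pairs coincide. Next, $\eta_T(\xx)\equiv x_\bullet-|T|\pmod2$ for every $\xx\in\{0,1,2\}^d$. Hence, whenever $k-|T|$ is odd,
\begin{equation}\label{eq:odd}
|x_\bullet-k|+\eta_T(\xx)\ \text{ is a positive odd integer.}
\end{equation}

Let $\XX^*$ be a $\Scx$-smallest element, with sum $S^*$. By Propositions~\ref{prop:dual} and~\ref{prop:width}, with $V_j=\{0,1,2\}$ and $m=2$, it is concentrated on a contact set $\Gamma$ of width at most $2$.

Suppose that $S^*$ takes two values $k-1$ and $k+1$ with positive probability. Choose $\ba\in\Gamma$ of level $k-1$ and let $T=\{j:a_j=1\}$, so that $k-|T|$ is odd. On $\Gamma$ we have $|x_\bullet-k|\le1$ and, by Proposition~\ref{prop:width}, $\eta_T(\xx)\le1$. By~\eqref{eq:odd}, $\XX^*$ satisfies~\eqref{eq:support}. Since $S^*-k$ takes both signs,
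\[
|\mu-k|<\E|S^*-k|=1-\delta_T ,
\]
so $(k,T)$ is a parity obstruction.

If there is no parity obstruction, it follows that $S^*$ is concentrated on at most two adjacent integers, that is, on $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. Only one law on this set has mean $\mu$. A vector of $\FFF$ is $\Scx$-smallest if and only if its sum has the law of $S^*$, so Point 1 follows.

If $(k,T)$ is a parity obstruction, then~\eqref{eq:odd} gives $\E|S^*-k|\ge1-\delta_T>|\mu-k|$. So $S^*-k$ takes both signs, and $S^*$ takes the values $k-1$ and $k+1$. By the argument above and the uniqueness of the obstruction, $\XX^*$ satisfies~\eqref{eq:support}. Conversely, let $\XX\in\FFF$ satisfy~\eqref{eq:support}. Then $|S-k|\le1$ and $\PP(S=k)=\E[\eta_T(\XX)]=\delta_T$. Together with $\E[S]=\mu$, this gives~\eqref{eq:law}. Thus $S$ has the same law as $S^*$, and $\XX$ is $\Scx$-smallest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
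For a state $(n,k,w,\qq)$, let $\JJJ(n,k,w,\qq)$ be the set of the functions $f\ge0$ on $\mathcal X_{n,k}$ with total mass $w$ and $\sum_{\xx}f(\xx)\xx=\qq$. Call the state \emph{interior} if $0<q_j<w$ for every $j$. The initial state $(n,k,1,\qq)$ is interior. We prove the following statements for all states, by induction on $n$.
\begin{enumerate}
\item[(i)] The algorithm uses $D(n,k)=\binom nk-n$ parameters, and its set of outputs is $\JJJ(n,k,w,\qq)$.
\item[(ii)] For an interior state, the output is positive on $\mathcal X_{n,k}$ if and only if all the parameters are in $(0,1)$. In that case the output determines the parameters.
\item[(iii)] If all the parameters are in $\{0,1\}$, the output is an extremal point of $\JJJ(n,k,w,\qq)$.
\end{enumerate}
If $k\in\{1,n-1\}$, then $D(n,k)=0$ and $\JJJ(n,k,w,\qq)$ consists of the single function returned by the algorithm, which is positive for an interior state. So let $2\le k\le n-2$.

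\medskip\noindent
\emph{Step 1: the two new states.} For $f\in\JJJ(n,k,w,\qq)$, let $f^1=f(1,\cdot)$, $f^0=f(0,\cdot)$ and $r_j(f)=\sum_{\xx}f(\xx)x_1x_j$, for $j\ge2$. The vector $\rr=\rr(f)$ satisfies $0\le r_j\le q_1$, $0\le q_j-r_j\le w-q_1$ and $r_\bullet=(k-1)q_1$. Equivalently,
\begin{equation}\label{eq:box}
\ell_j\le r_j\le u_j\quad(j=2,\dots,n),\qquad r_\bullet=(k-1)q_1 .
\end{equation}
These conditions say exactly that $(n-1,k-1,q_1,\rr)$ and $(n-1,k,w-q_1,\qq'-\rr)$ are states. Both states are interior if and only if all the inequalities in~\eqref{eq:box} are strict. Moreover, a function $f$ on $\mathcal X_{n,k}$ belongs to $\JJJ(n,k,w,\qq)$ if and only if, for some $\rr$ satisfying~\eqref{eq:box},
\[
f^1\in\JJJ(n-1,k-1,q_1,\rr)\quad\text{and}\quad f^0\in\JJJ(n-1,k,w-q_1,\qq'-\rr).
\]

\medskip\noindent
\emph{Step 2: feasibility.} We show that
\begin{equation}\label{eq:feas}
\sum_{j\ge2}\ell_j\le(k-1)q_1\le\sum_{j\ge2}u_j ,
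\end{equation}
with strict inequalities for an interior state.

Let $h$ be the number of indices $j\ge2$ with $q_j\ge q_1$. If $h\ge k-1$, then $k-1$ of the $u_j$ equal $q_1$. There are $n-k>0$ other terms, which are non-negative, and positive for an interior state. If $h\le k-2$, then
\[
\sum_{j\ge2}u_j\ge hq_1+(kw-q_1-hw)=(k-1)q_1+(k-h)(w-q_1).
\]
This proves the second inequality, together with its strict form.

Now let $h$ be the number of indices $j\ge2$ with $\ell_j>0$. If $h\le k-1$, the first inequality follows from $\ell_j\le q_1$. It is strict for an interior state, because then $\ell_j<q_1$ for all $j$ and $k\ge2$. If $h\ge k$, then
\[
\sum_{j\ge2}\ell_j=\sum_{j\ge2:\,\ell_j>0}q_j-h(w-q_1)\le kw-q_1-h(w-q_1)=(k-1)q_1-(h-k)(w-q_1).
\]
For an interior state, the last expression is less than $(k-1)q_1$ if $h>k$. If $h=k<n-1$, the displayed inequality is strict, because a positive $q_j$ with $j\ge2$ is missing from the sum. This proves~\eqref{eq:feas}.

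\medskip\noindent
\emph{Step 3: the loop.} Denote by $(I_j)$ the condition $\sum_{i\ge j}\ell_i\le z_j\le\sum_{i\ge j}u_i$. Then $(I_2)$ is~\eqref{eq:feas}, and $(I_n)$ is $\ell_n\le r_n\le u_n$. We have $\ell_i\le u_i$ for all $i$. Hence, for $j\le n-1$, condition $(I_j)$ implies $L_j\le U_j$. By the definition of $L_j$ and $U_j$,
\[
L_j\le r_j\le U_j\quad\Longleftrightarrow\quad \ell_j\le r_j\le u_j\ \text{ and }\ (I_{j+1}).
\]
So the loop always produces a solution of~\eqref{eq:box}. Conversely, a solution of~\eqref{eq:box} has $z_j=\sum_{i\ge j}r_i$ and satisfies all the $(I_j)$, so it is produced by some choice of the parameters. Since $D(n,k)=(n-2)+D(n-1,k-1)+D(n-1,k)$, Step 1 and the induction hypothesis give (i).

For an interior state we have $\ell_i<u_i$ for all $i$, and $(I_2)$ is strict. The same argument then applies with strict inequalities throughout. It shows that all the inequalities in~\eqref{eq:box} are strict if and only if the $n-2$ parameters of the loop are in $(0,1)$. In that case $L_j<U_j$ at every step, so $\rr$ determines these parameters. If $f$ is positive, then so are $f^1$ and $f^0$, which forces the two new states to be interior. Since $f$ determines $\rr$, $f^1$ and $f^0$, the induction hypothesis gives both directions of (ii) and the uniqueness of the parameters.

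Finally, let all the parameters be in $\{0,1\}$, and suppose that $f=(f'+f'')/2$ with $f',f''\in\JJJ(n,k,w,\qq)$. Let $j\le n-1$. If $\rr(f')$ and $\rr(f'')$ agree with $\rr(f)$ before the index $j$, then $r_j(f')$ and $r_j(f'')$ both lie in $[L_j,U_j]$. Their average is an endpoint of this interval, so they both equal $r_j(f)$. It follows that $\rr(f')=\rr(f'')=\rr(f)$. The induction hypothesis, applied to $f^1$ and $f^0$, gives $f'=f''$. This proves (iii).

\medskip\noindent
\emph{Step 4: conclusion.} The map $\Phi_{\pp}$ is continuous, because it is built from sums, products, maxima and minima. It is onto by (i), and Point 2 is (ii). The set $\mathcal X_{n,k}$ spans $\RR^n$, so the $n$ equations $\sum_{\xx}f(\xx)\xx=\qq$ are independent, and they imply that the total mass is $1$. By (ii) they have a positive solution. Hence the polytope of their non-negative solutions has dimension $\binom nk-n$, which completes Point 1. If a pmf supported in $\mathcal X^*$ is the average of two pmfs of $\BBB_d(\pp)$, then both are supported in $\mathcal X^*$. Point 3 therefore follows from (iii).
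\end{proof}

\begin{thebibliography}{99}

\bibitem{BJW} C.~Bernard, X.~Jiang, and R.~Wang. Risk aggregation with dependence uncertainty. \emph{Insurance: Mathematics and Economics}, 54, 2014.

\bibitem{BRVY} C.~Bernard, L.~R\"uschendorf, S.~Vanduffel, and J.~Yao. How robust is the value-at-risk of credit risk portfolios? \emph{The European Journal of Finance}, 23, 2017.

\bibitem{CDHL} Y.~Chen, P.~Diaconis, S.~P. Holmes, and J.~S. Liu. Sequential Monte Carlo methods for statistical analysis of tables. \emph{Journal of the American Statistical Association}, 100, 2005.

\bibitem{CMMS} H.~Cossette, E.~Marceau, A.~Mutti, and P.~Semeraro. Extremal negative dependence and the strongly Rayleigh property. arXiv:2504.17679, 2025.

\bibitem{DT} J.-C. Deville and Y.~Till\'e. Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85, 1998.

\bibitem{EJ} J.~Edmonds and E.~L. Johnson. Matching: a well-solved class of integer linear programs. In \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.

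\bibitem{FS24} R.~Fontana and P.~Semeraro. High dimensional Bernoulli distributions: algebraic representation and applications. \emph{Bernoulli}, 30, 2024.

\bibitem{FS26} R.~Fontana and P.~Semeraro. Fr\'echet classes of high-dimensional Bernoulli distributions. arXiv:2612.11479, 2026.

\bibitem{Gomory} R.~E. Gomory. Some polyhedra related to combinatorial problems. \emph{Linear Algebra and its Applications}, 2, 1969.

\bibitem{GQTM} A.~Grafstr\"om, L.~Qualit\'e, Y.~Till\'e, and A.~Matei. Size constrained unequal probability sampling with a non-integer sum of inclusion probabilities. \emph{Electronic Journal of Statistics}, 6, 2012.

\bibitem{JHW} E.~Jakobsons, X.~Han, and R.~Wang. General convex order on risk aggregation. \emph{Scandinavian Actuarial Journal}, 2016.

\bibitem{Jeroslow} R.~G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. \emph{Discrete Mathematics}, 11, 1975.

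\bibitem{MS} A.~Mutti and P.~Semeraro. Symmetric Bernoulli distributions and minimal dependence copulas. arXiv:2309.17346, 2023 (revised 2025).

\bibitem{PARN} D.~Padmanabhan, S.~D. Ahipasaoglu, A.~Ramachandra, and K.~Natarajan. Extremal probability bounds in combinatorial optimization. \emph{SIAM Journal on Optimization}, 32, 2022.

\bibitem{PW} G.~Puccetti and R.~Wang. Extremal dependence concepts. \emph{Statistical Science}, 30, 2015.

\bibitem{WW} B.~Wang and R.~Wang. The complete mixability and convex minimization problems with monotone marginal densities. \emph{Journal of Multivariate Analysis}, 102, 2011.

\bibitem{Wang} R.~Wang. Current open questions in complete mixability. \emph{Probability Surveys}, 12, 2015.

\end{thebibliography}

\end{document}
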